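# Total Positivity, Plane Rotations, and Discrete Splines

Claude

*Autonomous unpublished manuscript*

### Smoothing Without Condition Numbers

**Abstract.** Smoothing splines, regression splines, Whittaker filters and least squares discrete splines can all be fit in linear time, but the linear systems involved can be arbitrarily ill-conditioned. We show that the resulting loss of accuracy is avoidable. We give a linear-time algorithm whose rounding error, relative to the data, is at most a constant times the unit roundoff times its operation count. This holds for every design, knot set, set of weights and tuning parameter. For discrete splines of degree $k\ge1$ on $n$ points the count is $O(nk^2)$, and the dependence of the error on $n$ is optimal. A two-sided version computes every leverage score to high relative accuracy, and every prediction to within a small fraction of its standard error. Trend filtering can be solved to accuracy $\varepsilon$, on any design, with $2\log_2(nk/\varepsilon)+O(1)$ bits of precision. The algorithm is a square-root Kalman filter whose covariance is totally nonnegative and is updated without subtraction.

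## 1 Introduction

In univariate nonparametric regression we observe
$$y_i=f_0(x_i)+\epsilon_i,\qquad i=1,\dots,n,$$
at design points $x_1<\dots<x_n$, and we estimate $f_0$ assuming only that it is smooth. Following Tibshirani (2020), we call an estimator *discrete-time* if it optimizes over the vector $\theta$ of values at the design points, and *continuous-time* if it optimizes over a function.

Fix an integer $k\ge0$, write $m=k+1$, and assume $n>m$. Let $\mathbb C$ be the matrix that takes differences of $k$th discrete derivatives,
$$(\mathbb C\theta)_j=k!\,\big(\theta[x_{j+1},\dots,x_{j+m}]-\theta[x_j,\dots,x_{j+k}]\big),\qquad j=1,\dots,n-m,$$
where brackets denote divided differences. For weights $w_i\ge0$ let $\|\theta\|_w^2=\sum_iw_i\theta_i^2$. The basic discrete-time problem is
$$\operatorname*{minimize}_\theta\ \|y-\theta\|_w^2+\sum_{j=1}^{n-m}\lambda_j(\mathbb C\theta)_j^2,\tag{1}$$
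with $\lambda_j\in[0,\infty]$ and $\infty\cdot0=0$. If each $\lambda_j$ is $0$ or $\infty$, this is least squares over the *discrete splines* with knots $\{x_{j+k}:\lambda_j=0\}$. If $\lambda_j\propto(x_{j+m}-x_j)^{-2}$, it is the Bohlmann–Whittaker (BW) filter. If $\lambda_j\propto(x_{j+m}-x_j)^{-1}$, it is Tibshirani's weighted BW filter.

There are two continuous-time counterparts. The (penalized) regression spline with knots $t_1\le\dots\le t_r$ solves
$$\operatorname*{minimize}_{p,\beta}\ \|y-f(x_{1:n})\|_w^2+\sum_{j=1}^r\lambda_j\beta_j^2,\qquad f=p+\sum_{j=1}^r\beta_j\frac{(\cdot-t_j)_+^k}{k!},\tag{2}$$
where $p$ is a polynomial of degree at most $k$. The smoothing spline of degree $2m-1$ solves
$$\operatorname*{minimize}_f\ \|y-f(x_{1:n})\|_w^2+\lambda\int_{x_1}^{x_n}f^{(m)}(t)^2\,dt.\tag{3}$$
Finally, an $\ell_1$ penalty gives *trend filtering*,
$$\operatorname*{minimize}_\theta\ \tfrac12\|y-\theta\|_2^2+\lambda\|\mathbb C\theta\|_1.\tag{4}$$

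In exact arithmetic, (1)–(3) reduce to banded linear systems, and the usual solvers for (4) reduce it to a sequence of such systems. This paper is about what can be done in floating point arithmetic.

### 1.1 Motivation

The banded systems are badly conditioned. Even on an evenly-spaced design, the condition number of $\mathbb C\mathbb C^{\mathsf T}$ grows like $n^{2m}$, and small gaps can make it far worse. Tibshirani (2020, Section 8.4) studied cubic discrete splines on uniform random designs. In his experiments the falling factorial systems became numerically singular beyond $n=200$, and the discrete derivative systems beyond $n=1000$. He constructed a discrete B-spline basis that did much better, and he left open the problem of carrying this stability over to trend filtering.

**Limits of a local basis.** B-splines do not remove the difficulty in general. Take linear splines on $[0,\nu]$ with integer knots. Use the design points $j-1/3$ for $j=1,\dots,\nu$, and two more in $(\nu-1/3,\nu]$. The spline with B-spline coefficients $(-1/2)^j$ vanishes at the first $\nu$ points and is $O(2^{-\nu})$ at the last two. So the B-spline matrix, which has full rank, has condition number at least of order $2^n$. Error bounds based on it require a number of digits proportional to $n$. This example is also an instance of (1), with the knots as design points of weight zero.

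**Removing the condition number.** We show that none of this ill-conditioning belongs to the estimators. With unit roundoff $u$, our algorithm takes $O(K)$ operations and returns $\tilde\theta$ satisfying
$$\|\tilde\theta-\hat\theta\|_w=O(Ku)\,\|y\|_w,\tag{5}$$
where $\hat\theta$ is the exact vector of fitted values and
$$K=\begin{cases}nm^2&\text{for problem (1)},\\ (n+rm)m^2&\text{for problem (2)},\\ nm^4&\text{for problem (3)}.\end{cases}\tag{6}$$
The constants are absolute. We assume nothing about the gaps, the knots, the weights or the tuning parameters, and the problem may be rank-deficient. For (1), the cost has the same order as one banded Cholesky factorization.

The reason is that the recursion for divided differences, run from high order to low order, has nonnegative coefficients. This makes the fit insensitive to relative changes in the coefficients. It also lets us convert the recursion into plane rotations without subtracting. The data then pass through rotations only.

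### 1.2 Summary

- In Section 2, we review earlier work.
- In Section 3, we write (1)–(3) as orthogonal projections attached to one kind of nonnegative recursion, which we call a chain (Lemma 1).
- In Section 4, we bound the sensitivity of such a projection, both in norm and column by column (Lemma 2). We also show that the factor $n$ in (5) is necessary (Lemma 3).
- In Section 5, we give the algorithm and prove (5) (Theorems 1 and 2).
- In Section 6, we prove pointwise guarantees for predictions, standard errors, leverage scores and leave-one-out fits (Theorem 3).
- In Section 7, we solve trend filtering with an operation count and a precision that do not depend on the design or on $\lambda$ (Theorem 4). We then treat locally adaptive regression splines (Corollary 1).

The proofs for Sections 6 and 7 are in Appendix A.

### 1.3 Notation

We write $e_i$ for a coordinate vector, and $\|\cdot\|$ for the Euclidean or operator norm. We take $(x-t)_+^0=1\{x>t\}$. All constants hidden in $O(\cdot)$ are absolute, and $c_0>0$ is a sufficiently small absolute constant.

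We use the standard model of floating point arithmetic (Higham, 2002). Each of $+,-,\times,/,\sqrt{\ }$ has relative error at most $u$, and there is no overflow or underflow.

The design points and knots are used only through the gaps between neighbors in their merged list. We assume these gaps are available with relative error $O(u)$, which is automatic if the points are floating point numbers. For (3), we assume that the weights of the $m$-point Gauss–Legendre rule on $[0,1]$, and the $m+1$ gaps into which its nodes cut $[0,1]$, are tabulated to the same precision.

## 2 Background

### 2.1 Discrete splines

Discrete splines go back to Mangasarian and Schumaker (1971). We need one fact about them on arbitrary designs (Tibshirani, 2020, Section 5.3). Every $\theta\in\mathbb R^n$ has a unique expansion
$$\theta=p(x_{1:n})+H\beta,\qquad\deg p\le k,\tag{7}$$
where column $j$ of $H$ evaluates the falling factorial function
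$$\frac1{k!}\prod_{\ell=j+1}^{j+k}(x-x_\ell)\cdot1\{x>x_{j+k}\},\qquad j=1,\dots,n-m.$$
Moreover, $\beta=\mathbb C\theta$. The fitted values in (2) also have the form (7), with truncated powers as the columns of $H$.

Each of (1)–(3) minimizes $\|y-\theta\|_w^2+\operatorname{pen}(\theta)$. In (2) and (3), $\operatorname{pen}(\theta)$ is the least penalty of an $f$ with $f(x_{1:n})=\theta$. We define
$$\mathrm{se}_i=\sup\{\theta_i:\|\theta\|_w^2+\operatorname{pen}(\theta)\le1\}\in(0,\infty].\tag{8}$$
When the weights are inverse noise variances, this is the Bayesian standard error at $x_i$ (Wahba, 1983). If it is finite, all solutions have the same value $\hat\theta_i$.

### 2.2 Linear-time smoothers

Problem (1) originates with Bohlmann (1899) and Whittaker (1923), and problem (3) with Schoenberg (1964). Reinsch (1967) gave a banded algorithm for (3), and de Hoog and Hutchinson (1987) improved its stability with orthogonal transformations.

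A second line of work uses the Kalman filter (Kohn and Ansley, 1987), for which square-root forms are classical (Paige and Saunders, 1977). Most recently, Liu and McDonald (2026) demonstrate that standard linear solvers can be highly unstable in smoothness-regularized regression, and that a Kalman filter does much better. We know of no error bound for any of these methods that is uniform over designs and knots.

Trend filtering is due to Steidl et al. (2006) and Kim et al. (2009), and on arbitrary designs to Tibshirani (2014). Interior point methods, like that of Kim et al., take about $n^{3/2}$ operations in the worst case for fixed $k$. Dong et al. (2021) obtain a nearly linear operation count for convex programs of small treewidth. We do not improve that count. Our concern is the precision with which each operation must be done.

### 2.3 Total positivity

A matrix is *totally nonnegative* if all its minors are nonnegative. An invertible one factors into nonnegative elementary bidiagonal matrices, and the identities that reorder these factors involve no subtraction (Lusztig, 1994; Fomin and Zelevinsky, 2000). Koev (2005, 2007) used this to compute accurate eigenvalues, singular values and QR factorizations.

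Two ingredients below come from that work. One is the set of local identities in Section 5.1, including the exchange of an elementary factor for a rotation. The other is the plan of treating each rounding error as a relative change in one factor, and controlling it by the Cauchy–Binet formula.

Marco and Martínez (2010) applied Koev's QR algorithm to polynomial regression. Castro-González et al. (2013) solve structured least squares problems accurately from rank-revealing decompositions. These are dense algorithms, with cubic cost when the number of knots is proportional to $n$. We reach linear time by showing that a single $m\times m$ factorization can be carried across the whole design. The pointwise bounds and the result on trend filtering also appear to be new.

## 3 Chains

### 3.1 Definition

For $1\le j<m$, define the $m\times m$ matrices
$$X_j(a)=I+a\,e_je_{j+1}^{\mathsf T},\qquad Y_j(b)=I+b\,e_{j+1}e_j^{\mathsf T}.$$
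A *triangle* is a lower triangular matrix stored in the factored form
$$L=UD,\qquad U=F_1\cdots F_{m-1},\qquad F_i=Y_i(b_{ii})Y_{i-1}(b_{i,i-1})\cdots Y_1(b_{i1}),\tag{9}$$
where $D=\operatorname{diag}(d_1,\dots,d_m)$ and all $b_{ij},d_j\ge0$. The *flip* of any matrix $A$ is $A^*=JA^{\mathsf T}J$, where $J$ reverses the order of coordinates. Note that $(AB)^*=B^*A^*$, $X_j(a)^*=X_{m-j}(a)$ and $Y_j(b)^*=Y_{m-j}(b)$.

**Definition 1.** A *chain* consists of an initial triangle $L$, a final triangle $\tilde L$, and a list of steps acting on a state $\phi\in\mathbb R^m$. It reads $m$ inputs $v$ and sets $\phi=Lv$. Each step has a nonnegative parameter and is of one of three kinds.

- A *shear* replaces $\phi$ by $X_j(a)\phi$.
- An *input* reads a new number $\xi$ and adds $\tau\xi$ to $\phi_m$.
- An *output* emits $\sigma\phi_1$.

At the end the chain emits the $m$ outputs $\tilde L^*\phi$.

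Let $A$ be the matrix taking the inputs to the outputs, both listed in order. Let $V=\{(a,Aa)\}$ be its graph, and let $P=P_A$ be the orthogonal projector onto $V$.

**Staircase factors.** Call a nonnegative matrix a *staircase* if it has no two nonzero entries at positions $(i,j)$ and $(i',j')$ with $i<i'$ and $j>j'$. Arrange the variables as (past outputs, state, unread inputs). An output step is then an identity matrix with the block $(\sigma,1)^{\mathsf T}$ inserted on its diagonal, and an input step is one with the block $(1,\tau)$. Shears and the factors in (9) are staircases too. So $A$ is a product of staircases.

**Flipping a chain.** Flipping each factor shows that $A^*$ is also the matrix of a chain. Its triangles are exchanged, its steps are reversed, inputs and outputs trade places, and $X_j$ becomes $X_{m-j}$. Since $V^\perp=\{(-A^{\mathsf T}o,o)\}$, the orthogonal map $\Sigma(a,o)=(-Jo,Ja)$ satisfies
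$$\Sigma P_A\Sigma^{\mathsf T}=I-P_{A^*}.\tag{10}$$

### 3.2 Smoothers as chains

We handle unpenalized directions with a parameter $\kappa$ that will tend to infinity.

**Lemma 1.** *For each of (1)–(3) there is a chain with $L=\kappa I$, $\tilde L=0$ and $O(K/m)$ steps, which has $n$ output steps, with parameters $\sqrt{w_i}$. Each step parameter either equals $\kappa$ or can be computed in $O(m)$ operations with relative error $O(mu)$.*

*For $z\in V$, let $\theta_i(z)$ be the value of $\phi_1$ at the $i$th output step. Let $z_y$ equal $\sqrt{w_i}y_i$ in the $i$th output coordinate, for $i\le n$, and zero elsewhere. Then as $\kappa\to\infty$, the vector $\theta(Pz_y)$ tends to a solution $\hat\theta$, and*
$$\sup\{\theta_i(z):z\in V,\ \|z\|\le1\}\to\mathrm{se}_i.$$

*Proof.* Take nodes $\bar x_1\le\bar x_2\le\cdots$, possibly repeated, and put $\bar x_i=\bar x_1$ for $i<1$. Define the state of a polynomial $p$ of degree at most $k$, at node $i$, by
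$$\phi^{(i)}_j=(j-1)!\;p[\bar x_{i-j+1},\dots,\bar x_i],\qquad j=1,\dots,m.$$
By Newton's formula this is a bijection between such polynomials and $\mathbb R^m$. We have $\phi_1^{(i)}=p(\bar x_i)$ and $\phi_m^{(i)}=\phi_m^{(i-1)}$, and
$$\phi_j^{(i)}=\phi_j^{(i-1)}+\frac{\bar x_i-\bar x_{i-j}}{j}\,\phi_{j+1}^{(i)},\qquad j=k,\dots,1.\tag{11}$$
So moving to the next node takes $k$ shears. Each shear parameter is a sum of at most $k$ gaps, divided by $j$.

Adding $\frac{\beta}{k!}\prod_{\ell=i-k+1}^i(x-\bar x_\ell)$ to $p$ changes the state at node $i$ by $\beta e_m$, which is an input step. For a coefficient $\beta_j$ with penalty $\lambda_j\beta_j^2$ we use $\tau=\lambda_j^{-1/2}$. If $\lambda_j=0$ we use $\tau=\kappa$, and if $\lambda_j=\infty$ we omit the step.

For (1), the nodes are the design points, and $\beta_j$ enters after the output at $x_{j+k}$. For (2), we merge the design points with $k$ copies of each knot, listing design points first in a tie. Then $\beta_j$ enters after the copies of $t_j$, or simply at the position of $t_j$ if $k=0$.

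In both cases $\theta(z)$ is given by (7). Also $\|z_y-z\|^2$ equals the criterion plus
$$\kappa^{-2}\Big(\|Lv\|^2+\sum_{\lambda_j=0}\beta_j^2\Big),$$
where $Lv$ is the initial state of $p$. This is a vanishing ridge penalty on the unpenalized coefficients, which gives both limits.

For (3), Taylor's formula with $g=f^{(m)}$ gives
$$f(x_i)=p(x_i)+\int_{x_1}^{x_n}\frac{(x_i-t)_+^k}{k!}\,g(t)\,dt.$$
Projecting $g$ onto polynomials of degree at most $k$ on each gap preserves $f(x_{1:n})$ and does not increase $\int g^2$. So we may assume $g$ has this form.

Let $t_j$ and $\pi_j>0$ be the nodes and weights of the $m$-point Gauss–Legendre rules on all the gaps, and put $\beta_j=\pi_jg(t_j)$. The map $g\mapsto\beta$ is a bijection. The rules are exact in degree $2k$, so
$$f(x_i)=p(x_i)+\sum_j\beta_j\frac{(x_i-t_j)_+^k}{k!},\qquad\int g^2=\sum_j\frac{\beta_j^2}{\pi_j}.$$
Thus (3) has the same $\operatorname{pen}(\theta)$ as (2) with $r=m(n-1)$ and $\lambda_j=\lambda/\pi_j$. The new gaps and weights are design gaps multiplied by tabulated constants. $\square$

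**Remark 1.** Wang et al. (2014) multiply by the falling factorial matrix using scaled cumulative sums. This amounts to running (11) one order at a time. A chain runs it one location at a time, so only $m$ numbers are active at once.

## 4 Sensitivity

### 4.1 Upper bound

The next lemma replaces the condition number in all that follows.

**Lemma 2.** *Let $A$ be a product of staircases. Obtain $A'$ by multiplying entries of the factors by $e^{\delta_1},e^{\delta_2},\dots$. Put $\delta=\sum_\ell|\delta_\ell|$ and $\gamma=e^{2\delta}-1$. Then $P=P_A$ and $P'=P_{A'}$ satisfy $\|P'-P\|\le2\gamma$. Moreover, for every coordinate $i$,*
$$\|(P'-P)e_i\|\le2\gamma\,\min\{\|Pe_i\|,\ \|(I-P)e_i\|\}.\tag{12}$$

*Proof.* The determinant of a square submatrix of a staircase is the product of its diagonal entries. By the Cauchy–Binet formula, each minor of $A$ is therefore a sum of nonnegative products, each using any given entry at most once. So each minor changes by a factor in $[e^{-\delta},e^\delta]$.

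Let $\omega$ be the exterior product of the columns of $\binom IA$, normalized to unit length, and define $\omega'$ likewise. Up to fixed signs and the normalization, the coordinates of $\omega$ are the minors of $A$ of all sizes. Hence, coordinate by coordinate,
$$|\omega'_S-\omega_S|\le\gamma|\omega_S|.\tag{13}$$

Let $\iota_a$ be contraction with a vector $a$, that is, the adjoint of $\zeta\mapsto a\wedge\zeta$. Its norm is at most $\|a\|$. Writing $\omega$ as the exterior product of an orthonormal basis of $V$ shows that $\langle Pa,b\rangle=\langle\iota_a\omega,\iota_b\omega\rangle$. For a unit vector $b$ we get
$$\begin{aligned}|\langle(P'-P)a,b\rangle|&\le|\langle\iota_a(\omega'-\omega),\iota_b\omega'\rangle|+|\langle\iota_a\omega,\iota_b(\omega'-\omega)\rangle|\\&\le\|\iota_a(\omega'-\omega)\|+\gamma\|Pa\|.\end{aligned}$$
This is at most $2\gamma\|a\|$, which proves the first claim.

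For $a=e_i$, contraction just selects the coordinates $S$ that contain $i$, up to sign. So (13) gives $\|\iota_{e_i}(\omega'-\omega)\|\le\gamma\|\iota_{e_i}\omega\|=\gamma\|Pe_i\|$. This proves (12) with $\|Pe_i\|$. The other half follows by applying it to $A^*$ and using (10). $\square$

**Remark 2.** Suppose every gap changes by a factor in $[e^{-\delta},e^\delta]$. Then so does every shear parameter in (11). For problem (1), the fitted values therefore move by $O(nm\delta)\|y\|_w$ in the norm $\|\cdot\|_w$, whatever the design, weights and penalties.

### 4.2 Lower bound

**Lemma 3.** *Let $\nu\ge2$ be even and $0\le\delta\le1/(8\nu)$. Let $\hat\theta^\delta$ be the unweighted least squares fit by linear splines with knots $1,\dots,\nu-1$. Take the $n=\nu+2$ design points to be $0$, $\nu$, and $j-\frac12+\delta$ for $j=1,\dots,\nu$. Then there is $y\ne0$ with*
$$\|\hat\theta^\delta-\hat\theta^0\|\ge\nu\delta\|y\|/3.$$

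*Proof.* Index the design by $0,\dots,\nu+1$. Put $q=(1+2\delta)/(1-2\delta)$, so that $q\ge1+4\delta$ and $q^\nu\le2$. Orthogonality to the hat functions shows that the residual space is spanned by one vector $\rho$. It has $\rho_j=(-q)^j$ for $1\le j\le\nu$, and $|\rho_0|,|\rho_{\nu+1}|\le q^\nu$.

Take $y_0=y_{\nu+1}=0$, and otherwise $y_j=(-1)^j\operatorname{sign}(j-\frac{\nu+1}2)$. Then
$$\langle y,\rho\rangle=\sum_{j=1}^{\nu/2}q^j(q^{\nu/2}-1).$$
This vanishes at $\delta=0$, so $\hat\theta^0=y$. In general it is at least $\nu^2\delta$. Therefore
$$\|y-\hat\theta^\delta\|=\frac{\langle y,\rho\rangle}{\|\rho\|}\ge\frac{\nu^2\delta}{2\sqrt{\nu+2}}\ge\frac{\nu\delta\|y\|}3.\qquad\square$$

**Remark 3.** An algorithm that receives the gaps with relative error $u$ cannot tell $\delta=0$ from $\delta=u/4$. On one of these two problems it must err by a constant times $nu\|y\|$. So for such algorithms the dependence on $n$ in (5) is optimal.

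## 5 Subtraction-free filtering

### 5.1 The sweep

For $\alpha,\beta\ge0$, write $(R,c,s)=\operatorname{rot}(\alpha,\beta)$ to mean $R=\sqrt{\alpha^2+\beta^2}$ and $(c,s)=(\alpha,\beta)/R$. When $\beta=0$ we take $(c,s)=(1,0)$. To *rotate* a pair of coordinates $(z,z')$ is to replace it by $(cz+sz',-sz+cz')$.

The sweep repeatedly deletes the first step of a chain. To compensate, it updates the initial triangle $L=UD$ and rotates one pair of coordinates. We call the current $m$ initial inputs $v$ the *register*.

**Input steps.** Since $Ue_m=e_m$, the state after the step is $U(Dv+\tau\xi e_m)$. Compute $(R,c,s)=\operatorname{rot}(d_m,\tau)$, rotate $(v_m,\xi)$, and replace $d_m$ by $R$. The state is again $UDv$. The second rotated coordinate affects no output, so it is unconstrained on the graph. We remove it from the chain and mark it *kept*.

**Output steps.** Since $e_1^{\mathsf T}U=e_1^{\mathsf T}$, the output is $o=\sigma d_1v_1$. Compute $(R,c,s)=\operatorname{rot}(1,\sigma d_1)$, rotate $(v_1,o)$, and replace $d_1$ by $d_1/R$. On the graph the rotation sends $(v_1,o)$ to $(Rv_1,0)$, so the state is again $UDv$. We remove the second coordinate and mark it *killed*.

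**Shear steps.** Here we must restore the form (9) to $X_j(a)UD$. Let $B_j(q)$ be the identity with the block $\begin{pmatrix}q&a\\0&1/q\end{pmatrix}$ in rows and columns $j,j+1$. Thus $X_j(a)=B_j(1)$.

First, move this factor to the right through $U$. It commutes with $Y_\ell$ when $|\ell-j|\ge2$. For the remaining factors, of which there are at most $3m$, use
$$\begin{aligned}B_j(q)\,Y_{j\pm1}(b)&=Y_{j\pm1}(qb)\,B_j(q),\\ B_j(q)\,Y_j(b)&=Y_j\Big(\frac b{qq'}\Big)B_j(q'),\qquad q'=q+ab.\end{aligned}\tag{14}$$

Second, compute $(R,c,s)=\operatorname{rot}(qd_j,ad_{j+1})$ and rotate $(v_j,v_{j+1})$. If $G$ is this rotation, then
$$B_j(q)D=Y_j(b)D'G,\qquad d_j'=R,\quad d_{j+1}'=\frac{cd_{j+1}}q,\quad b=\frac{sd_{j+1}}{qR}.\tag{15}$$
The other entries of $D$ are unchanged, and we take $b=0$ if $s=0$.

Third, absorb the new factor $Y_j(b)$ into $U$ from the right. For $b>0$,
$$Y_\ell(b_1)Y_{\ell-1}(b_2)Y_\ell(b)=Y_{\ell-1}\Big(\frac{bb_2}{b+b_1}\Big)Y_\ell(b+b_1)Y_{\ell-1}\Big(\frac{b_1b_2}{b+b_1}\Big).\tag{16}$$
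Factors whose indices differ by at least two commute. So one use of (16) rewrites $F_iY_\ell(b)$ as $Y_{\ell-1}(b')F_i'$ whenever $2\le\ell\le i$. Start at $(i,\ell)=(m-1,j)$ and lower both indices by one each time. Stop if the moving parameter becomes zero. Otherwise finish at $\ell=1$ with
$$Y_1(b_1)Y_1(b)=Y_1(b_1+b).\tag{17}$$
Each of (14)–(17) is checked by multiplying matrices of size at most three.

**The algorithm.** Suppose $\tilde L=0$. Once all steps are deleted, we mark the register kept and the $m$ final outputs killed. Let $Q$ be the product of the rotations, and let $\Pi$ project onto the kept coordinates. In exact arithmetic $P=Q^{\mathsf T}\Pi Q$.

> **Algorithm 1 (multiplication by $P$).**
> 1. Sweep the chain, storing each rotation and applying it to the vector $z$.
> 2. Set the killed coordinates of $z$ to zero.
> 3. Undo the stored rotations in reverse order, and return $z$.

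**Remark 4.** Suppose the inputs are independent standard Gaussians and the outputs are observed with unit noise. Then $LL^{\mathsf T}$ is the filtering covariance of the state, so the sweep is a square-root Kalman filter. Its special feature is that the entries of $L$ are never formed.

### 5.2 Rounding errors

**Theorem 1.** *Consider a chain with $\tilde L=0$ and $N\ge m$ steps, whose step parameters are supplied with relative error $O(mu)$. If $Nmu\le c_0$, then Algorithm 1 takes $O(Nm)$ operations and returns $\tilde z$ with*
$$\|\tilde z-Pz\|=O(Nmu)\,\|z\|.$$

*Proof.* A *move* is one use of an identity in (14)–(17), or the deletion of an input or output step. There are $O(Nm)$ moves, each costing $O(1)$ operations.

After $\ell$ moves, the stored numbers define a product $A_\ell$ of staircases. Let $P_\ell$ be the identity on the kept coordinates, zero on the killed ones, and $P_{A_\ell}$ on the rest. Lemma 2 gives $\|P_0-P\|=O(Nmu)$, and the last $P_\ell$ is $\Pi$.

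Imagine doing move $\ell$ exactly, starting from the numbers stored after move $\ell-1$. This would give an exact rotation $G_\ell$, equal to the identity for most moves, and the projector $G_\ell P_{\ell-1}G_\ell^{\mathsf T}$.

The actual move applies $O(1)$ operations $+,\times,/,\sqrt{\ }$ to nonnegative numbers. Each of its $O(1)$ results therefore has relative error $O(u)$. By Lemma 2,
$$\|P_\ell-G_\ell P_{\ell-1}G_\ell^{\mathsf T}\|=O(u).$$
Let $Q$ be the product of these $G_\ell$. Summing over the moves gives $\|P-Q^{\mathsf T}\Pi Q\|=O(Nmu)$.

Finally, the stored $c,s$ are within $O(u)$ of the entries of $G_\ell$. Applying a stored rotation, or its transpose, to a vector thus adds an error $O(u)$ times the norm of that vector. There are $2N$ such applications, so $\|\tilde z-Q^{\mathsf T}\Pi Qz\|=O(Nu)\|z\|$. $\square$

### 5.3 Infinite parameters

It remains to let $\kappa\to\infty$. For general Kalman filters this limit calls for separate diffuse recursions (Koopman, 1997). Here leading terms never cancel, so we can simply keep them.

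Store each nonzero parameter as a pair $(a,e)$ standing for $a\kappa^e$, where $a>0$ is a floating point number and $e$ is an integer. Multiply and divide pairs in the obvious way. To add two pairs with equal exponents, add their coefficients. To add two with different exponents, keep the one with the larger exponent. Square roots are taken only of sums of squares, so exponents stay integral. When a rotation is applied to the data, treat $c$ or $s$ as zero if its exponent is negative.

This computation does not involve a numerical value of $\kappa$. For all large $\kappa$, each term dropped from a sum is less than $u$ times the term retained. Likewise, each rotation entry treated as zero is less than $u$. So the proof of Theorem 1 applies, and *the one computed vector $\tilde z$ satisfies its bound for all large $\kappa$*. We use this arithmetic from now on.

**Theorem 2.** *Consider any of problems (1)–(3), with $K$ as in (6) and $Ku\le c_0$. In $O(K)$ operations one can compute $\tilde\theta_i$, for all $i$ with $w_i>0$, such that*
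$$\|\tilde\theta-\hat\theta\|_w=O(Ku)\,\|y\|_w.$$

*Proof.* Apply Algorithm 1 to the chain of Lemma 1 and the vector $z_y$, and divide the $i$th output by $\sqrt{w_i}$. Forming $z_y$ and dividing add an error $O(u)\|y\|_w$. Now use Theorem 1 and let $\kappa\to\infty$. $\square$

**Remark 5.** For unweighted least squares over discrete splines, the kept columns of $Q^{\mathsf T}$ give, in exact arithmetic, an orthonormal basis of the space. Its transforms cost $O(nm)$ operations. So every discrete spline space has a fast basis with condition number one, for any design and any knots.

## 6 Pointwise accuracy

Theorem 2 says nothing at a point of weight zero, and little at a point of very small weight. It also does not control $1-h_i$ when a leverage score $h_i=\partial\hat\theta_i/\partial y_i$ is close to one, although cross-validation divides by this number.

Sweeping from both ends, as in the two-filter smoother of Fraser and Potter (1969), lets us use the columnwise bound (12). Write $\hat\theta_{-i}$ and $\mathrm{se}_{-i}$ for the fitted value and standard error at $x_i$ when $w_i$ is replaced by zero.

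**Theorem 3.** *Under the conditions of Theorem 2, a total of $O(K+nm^3)$ operations suffices to do the following for every $i$. Decide whether $\mathrm{se}_i<\infty$, and if so, compute $\widetilde{\mathrm{se}}_i$ and $\tilde\theta_i$ with*
$$|\widetilde{\mathrm{se}}_i-\mathrm{se}_i|=O(Ku)\,\mathrm{se}_i,\qquad|\tilde\theta_i-\hat\theta_i|=O(Ku)\,\mathrm{se}_i\,\|y\|_w.\tag{18}$$
*The same holds for all the leave-one-out quantities $\mathrm{se}_{-i}$ and $\hat\theta_{-i}$.*

The algorithm and its analysis are in Appendix A.1.

**Remark 6.** For $w_i>0$ we have $h_i=w_i\,\mathrm{se}_i^2$ and $\mathrm{se}_i^{-2}=w_i+\mathrm{se}_{-i}^{-2}$. Hence $1-h_i=\mathrm{se}_i^2/\mathrm{se}_{-i}^2$. Both $h_i$ and $1-h_i$ are therefore obtained with relative error $O(Ku)$, however small they are. So are the degrees of freedom $\sum_ih_i$ and the residual degrees of freedom $\sum_i(1-h_i)$.

**Remark 7.** Adding design points of weight zero does not change a continuous-time fit. Theorem 3 thus covers prediction at arbitrary points by regression and smoothing splines, including extrapolation. Measured in standard errors, the rounding error is $O(Ku)\|y\|_w$.

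## 7 Trend filtering

By (7), trend filtering is a case of
$$\operatorname*{minimize}_{p,\beta}\ \tfrac12\|y-p(x_{1:n})-H\beta\|^2+\lambda\|\beta\|_1,\tag{19}$$
where $H$ has $r=n-m$ falling factorial columns. If $H$ instead has $r\ge1$ truncated power columns, we get a locally adaptive regression spline with prescribed candidate knots. Let $K$ be the count in (6) for problem (1) or (2), respectively.

**Theorem 4.** *Let $\lambda>0$ and $0<\varepsilon\le1$, and suppose $u\le c_0\varepsilon^2/(rK)$. In $O(K\sqrt r\log(2r/\varepsilon))$ operations one can compute $\tilde\theta$ with $\|\tilde\theta-\hat\theta\|\le\varepsilon\|y\|$, where $\hat\theta$ is the vector of fitted values in (19).*

*In particular, trend filtering takes $O(n^{3/2}m^2\log(n/\varepsilon))$ operations with significands of $2\log_2(nm/\varepsilon)+O(1)$ bits, on every design.*

The proof, in Appendix A.2, runs a short-step interior point method on the dual problem.

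**Remark 8.** In the dual, the residual is $\lambda\mathbb C^{\mathsf T}\alpha$ with $\|\alpha\|_\infty\le1$. Merely rounding $\alpha$ can change this product enormously. Our method never forms it. Instead, the iterates are allowed to violate the linear relation, and each Newton step projects back onto it by Algorithm 1.

The unrestricted estimator of Mammen and van de Geer (1997) minimizes
$$\tfrac12\|y-f(x_{1:n})\|^2+\lambda\operatorname{TV}(f^{(k)})$$
over all $f$. For $k\le1$ it has the same fitted values as trend filtering. For larger $k$ we have the following, proved in Appendix A.3.

**Corollary 1.** *For $k\ge2$ and any design, the fitted values of the locally adaptive regression spline can be computed to within $\varepsilon\|y\|$ in $O((n/\varepsilon)^{3/2}k^6\log(nk/\varepsilon))$ operations, with significands of $O(\log(nk/\varepsilon))$ bits.*

## 8 Discussion

The discrete-time and continuous-time smoothers considered here come from one nonnegative recursion. Working with that recursion directly removes the design, the knots and the tuning parameters from the error analysis.

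Several limitations remain. Our bounds concern function values and their standard errors, and we have not treated derivative estimates. The arithmetic model excludes overflow and underflow, so an implementation meant for extreme inputs should store exponents separately. We have not run numerical experiments. The cost in Corollary 1 is polynomial in $1/\varepsilon$, and we would like it to be logarithmic. Finally, the staircase structure relies on the ordering of the line, and we do not know what should replace it for scattered multivariate data.

## Appendix A: Proofs

### A.1 Proof of Theorem 3

Take the chain of Lemma 1, with $\kappa$ finite for now. A *cut* is a position in its list of steps. Fix a cut next to the $i$th output step. There is a unique $g\in V$ with $\theta_i(z)=\langle g,z\rangle$ for all $z\in V$. By Lemma 1,
$$\|g\|\to\mathrm{se}_i,\qquad\langle g,z_y\rangle\to\hat\theta_i\qquad\text{as }\kappa\to\infty.\tag{20}$$
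Below, vectors are padded with zeros on coordinates that are absent from the current chain.

**The algorithm.** There are three stages. The first two are run once, and their results are recorded at the cuts before and after each output step.

1. Sweep the chain, rotating $z_y$. Let $L=UD$ be the triangle at the cut, and let $\bar v$ be the data then in the register. The updates in Section 5.1 keep all $d_j$ positive.
2. Sweep the flipped chain, rotating $\Sigma z_y$. Let $\tilde L=\tilde U\tilde D$ and $\tilde v$ be its triangle and register data at the cut.
3. Rewrite $L^*\tilde L$ as a triangle, and follow it by the read-out steps defined below. Sweep this short chain, with data $\tilde v$ on its inputs and $J\bar v$ on its $m$ output steps.

Let $c$ be the cosine of the last rotation in stage 3. Let $\zeta$ be the data value, after that rotation, in the coordinate it kills. Return
$$\widetilde{\mathrm{se}}_i=d_1c,\qquad\tilde\theta_i=d_1c\,\zeta,$$
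where $d_1$ is taken from stage 1.

To rewrite $L^*\tilde L=D^*U^*\tilde U\tilde D$, move the positive diagonal matrix $D^*$ to the right. This multiplies each parameter by a ratio of two of its entries. Then absorb the $O(m^2)$ factors $Y_j$ into the form (9), one at a time, using (16) and (17). This takes $O(m^3)$ subtraction-free moves.

The *read-out steps* use a second large parameter $\Omega$. For $\ell=1,\dots,m$, apply $X_{\ell-1}(\Omega),\dots,X_1(\Omega)$ in that order, and then an output with parameter $\Omega^{1-\ell}$. In terms of the starting state $\phi$, the $\ell$th output is $\phi_\ell$ plus multiples $\Omega^{j-\ell}\phi_j$ for $j<\ell$, with coefficients not depending on $\Omega$. So the outputs tend to $\phi$ as $\Omega\to\infty$.

We store exponents of both $\Omega$ and $\kappa$, and compare those of $\Omega$ first. As in Section 5.3, this is a valid floating point run for all large $\kappa$ and all $\Omega$ large enough in terms of $\kappa$. Stage 3 costs $O(m^3)$ operations per cut.

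**Error in the first two stages.** For the analysis only, insert at the cut an extra output step with parameter $\sigma>0$. Let $e$ be its coordinate vector and $P^\sigma$ the new projector. Let $a$ be the vector that expresses $\phi_1$ at the cut in terms of the inputs. Then $e-\sigma(a,0)$ is orthogonal to the graph, so
$$P^\sigma e/\sigma=P^\sigma(a,0)\to g\qquad\text{as }\sigma\to0.$$

Now perform the moves of stage 1 up to the cut, and then those of stage 2 up to the cut. The two sets of moves use disjoint parameters and disjoint data coordinates. So they are exactly the moves that the algorithm made.

None of them depends on $\sigma$ or rotates the coordinate $e$. We argue as in Theorem 1, using (12) in place of the norm bound and (10) for the flipped moves. Each move changes $P^\sigma e$ by an exact rotation and a *relative* error $O(u)$. The errors in the supplied parameters contribute a relative error $O(Ku)$.

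The chain that remains has triangles $L$ and $\tilde L$, and its only step is the extra output $\sigma d_1v_1$. Divide by $\sigma$ and let $\sigma\to0$. We obtain an orthogonal $Q$ with
$$\|Qg-d_1P_{\tilde L^*L}\,e_1\|=O(Ku)\|g\|,\tag{21}$$
where $e_1$ is the first input coordinate.

**Error in the third stage.** By (10),
$$\Sigma P_{\tilde L^*L}\,e_1=(I-P_{L^*\tilde L})\,e_{\rm last},$$
where $e_{\rm last}$ is the $m$th output coordinate. This vector is nonzero, because $e_{\rm last}$ lies in no graph.

By (12), each move in the rewriting changes it by a relative amount $O(u)$. Passing to the read-out chain changes it by a relative amount at most $u$, once $\Omega$ is large. The moves before the last output step do not rotate $e_{\rm last}$, so (12) applies to them too. When only the last step remains, its exact rotation sends $(I-P)e_{\rm last}$ to $c\,e_{\rm last}$.

Combine this with (21), noting that $m^3\le K$. We get an orthogonal $Q'$ with
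$$\|Q'g-d_1c\,e_{\rm last}\|=O(Ku)\|g\|.$$
The data went through the stored versions of the same rotations, so
$$|\zeta-\langle Q'z_y,e_{\rm last}\rangle|=O(Ku)\|y\|_w.$$
Consequently,
$$\big|d_1c-\|g\|\big|=O(Ku)\|g\|,\qquad|d_1c\,\zeta-\langle g,z_y\rangle|=O(Ku)\|g\|\,\|y\|_w.$$

**Conclusion.** The number $\|g\|$ does not depend on $\Omega$, so the stored $d_1c$ has $\Omega$-exponent zero. By (20), its $\kappa$-exponent is zero if $\mathrm{se}_i<\infty$ and positive otherwise. Letting $\kappa\to\infty$ gives (18).

For the leave-one-out quantities, apply the same argument to the chain with the $i$th output step deleted. Its first two stages are already recorded: use stage 1 just before that step, and stage 2 just after it. $\square$

### A.2 Proof of Theorem 4

We may assume $y\ne0$. Scale $y$ and $\lambda$ by a power of two so that $1/4\le\|y\|\le1$. Let $\mathcal P$ be the space of vectors $p(x_{1:n})$ with $\deg p\le k$, and put
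$$\mathcal M=\{(\alpha,\rho)\in\mathbb R^r\times\mathbb R^n:\ \rho\perp\mathcal P,\ \alpha=H^{\mathsf T}\rho/\lambda\}.$$
By lasso duality, $\hat\theta=y-\hat\rho$, where $(\hat\alpha,\hat\rho)$ minimizes $\|y-\rho\|$ over $\mathcal M$ subject to $\|\alpha\|_\infty\le1$.

**The central path.** Let $\psi(a)=-\log(1-a^2)$, and note that $(\psi')^2\le\psi''$. For $z=(\alpha,\rho)$ define
$$\Phi_\mu(z)=\frac\mu2\|y-\rho\|^2+\sum_j\psi(\alpha_j).$$
Let $z_\mu$ minimize $\Phi_\mu$ over $\mathcal M$, so that $\nabla\Phi_\mu(z_\mu)\perp\mathcal M$. Let $\|\cdot\|_{z,\mu}$ be the norm defined by $\nabla^2\Phi_\mu(z)$.

We use three standard facts about self-concordant functions (Nesterov, 2004, Section 4.1). Write $d=\|z'-z\|_{z,\mu}$.

- (a) If $d<1$, then $z'$ is in the domain, and the local norms at $z$ and $z'$ agree within a factor $1/(1-d)$.
- (b) If $d<1$, then $\nabla\Phi_\mu(z')-\nabla\Phi_\mu(z)-\nabla^2\Phi_\mu(z)(z'-z)$ has dual norm at $z$ at most $d^2/(1-d)$.
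- (c) For all $z,z'$ in the domain, $\langle\nabla\Phi_\mu(z')-\nabla\Phi_\mu(z),z'-z\rangle\ge d^2/(1+d)$.

Suppose $z\in\mathcal M$ and $|\langle\nabla\Phi_\mu(z),h\rangle|\le\eta\|h\|_{z,\mu}$ for all $h\in\mathcal M$, with $\eta<1$. Then (c) gives
$$\|z_\mu-z\|_{z,\mu}\le\eta/(1-\eta).\tag{22}$$

**The iteration.** We maintain a point $z$, not necessarily in $\mathcal M$, with
$$\|z-z_\mu\|_{z_\mu,\mu}\le1/20.\tag{23}$$
Start with $z=0$ and $\mu=2^{-10}$. Then (22) holds with $\eta=1/32$, and (a) gives (23).

Given $(z,\mu)$, choose $\mu'$ with
$$\frac1{40\sqrt r}\le\frac{\mu'}\mu-1\le\frac1{20\sqrt r}.$$
Write $W=\nabla^2\Phi_{\mu'}(z)$. Let $z^+$ be the projection of $z-W^{-1}\nabla\Phi_{\mu'}(z)$ onto $\mathcal M$ in the norm $\|\cdot\|_{z,\mu'}$.

For $h\in\mathcal M$, and with $\alpha$ taken from $z_\mu$,
$$\langle\nabla\Phi_{\mu'}(z_\mu),h\rangle=(1-\mu'/\mu)\sum_{j=1}^r\psi'(\alpha_j)h_j.$$
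So (22) applies at $z_\mu$, for the parameter $\mu'$, with $\eta=1/20$. Both $z_{\mu'}$ and $z$ thus lie within $1/19$ of $z_\mu$ in the norm $\|\cdot\|_{z_\mu,\mu'}$. By (a), $\|z-z_{\mu'}\|_{z,\mu'}\le1/9$.

The projection that defines $z^+$ sends $z_{\mu'}-W^{-1}\nabla\Phi_{\mu'}(z_{\mu'})$ to $z_{\mu'}$. Projections are contractions, so (b) gives
$$\|z^+-z_{\mu'}\|_{z,\mu'}\le1/72.$$
Suppose $z^+$ is computed with error at most $1/72$ in this norm. Then by (a), the computed point satisfies (23) at $\mu'$, with $1/32$ in place of $1/20$.

**Stopping.** Write $z_\mu=(\alpha,\rho_\mu)$. Since $\psi'(a)(\hat a-a)\le1$ whenever $|\hat a|\le1$,
$$\mu\langle\rho_\mu-y,\rho_\mu-\hat\rho\rangle=\sum_j\psi'(\alpha_j)(\hat\alpha_j-\alpha_j)\le r.$$
Optimality of $\hat\rho$ gives $\langle\hat\rho-y,\rho_\mu-\hat\rho\rangle\ge0$. Hence $\|\rho_\mu-\hat\rho\|^2\le r/\mu$. By (23), the current iterate has $\|\rho-\hat\rho\|\le2\sqrt{r/\mu}$.

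We stop once $\mu\ge256r/\varepsilon^2$ and return $y-\rho$. Its error is at most $\varepsilon/8+O(u)\le\varepsilon\|y\|$. The number of iterations is $O(\sqrt r\log(2r/\varepsilon))$.

**Computing a step.** Let $S_j=\sqrt{\psi''(\alpha_j)}$ at the current point. Scale the $j$th coordinate of $\alpha$ by $S_j$, and scale $\rho$ by $\sqrt{\mu'}$. The local norm becomes Euclidean, and the vector to be projected becomes
$$b=\Big(\big(S_j\alpha_j-\psi'(\alpha_j)/S_j\big)_{j\le r},\ \sqrt{\mu'}\,y\Big).$$
The orthogonal complement of the scaled $\mathcal M$ is
$$\{(-\xi,\ p(x_{1:n})+H\operatorname{diag}(\tau)\xi)\},\qquad\tau_j=\frac{S_j}{\lambda\sqrt{\mu'}}.$$
Take the chain of Lemma 1 with $w_i=1$ and input parameters $\tau_j$. As $\kappa\to\infty$, its graph tends to this subspace, apart from the sign of $\xi$ and some zero coordinates. So one run of Algorithm 1 and one subtraction give the projection of $b$, in $O(K)$ operations.

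The numbers $S_j$, $\tau_j$ and $\psi'(\alpha_j)$ are computed from $\alpha_j$ and $1\pm\alpha_j$ with relative error $O(u)$. By Theorem 1, the total error in the local norm, including forming $b$ and undoing the scaling, is
$$O(Ku)\big(\|S\|+\sqrt r+\sqrt{\mu'}\big).\tag{24}$$

To bound $\|S\|$, use $\langle\nabla\Phi_\mu(z_\mu),z_\mu\rangle=0$. At $z_\mu$ this reads
$$\sum_j\frac{2\alpha_j^2}{1-\alpha_j^2}=\mu\langle y-\rho_\mu,\rho_\mu\rangle\le\frac\mu4.$$
Also $\sqrt{\psi''(a)}\le2+2a^2/(1-a^2)$. By (23) and (a), the current point therefore has $\|S\|=O(\sqrt r+\mu)$. As $\mu'=O(r/\varepsilon^2)$ throughout, (24) is $O(Kur/\varepsilon^2)$. This is at most $1/72$ when $c_0$ is small. $\square$

### A.3 Proof of Corollary 1

Let $G_\rho(t)=\sum_i\rho_i(x_i-t)_+^k/k!$. By duality, the residual $\hat\rho$ is the projection of $y$ onto
$$\mathcal B=\{\rho\perp\mathcal P:\ |G_\rho(t)|\le\lambda\text{ for all }t\in[x_1,x_n]\}.$$
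Divide each gap into $M=\lceil2k^2/\varepsilon\rceil$ equal parts, and let $T$ be the set of their endpoints. The residual $\rho_T$ of (19) with knots $T$ is the projection of $y$ onto the set $\mathcal B_T\supseteq\mathcal B$, in which the constraint is imposed on $T$ only.

On a gap of length $h$, the function $G_\rho$ is a polynomial of degree at most $k$. Markov's inequality, used twice, gives $|G_\rho''|\le(2k^2/h)^2\max|G_\rho|$. A maximizer of $|G_\rho|$ either lies in $T$ or is a critical point within $h/(2M)$ of $T$. By Taylor's formula,
$$(1-\delta)\mathcal B_T\subseteq\mathcal B,\qquad\delta=\frac{k^4}{2M^2}\le\frac{\varepsilon^2}8.$$

The two projections satisfy
$$\langle y-\rho_T,\hat\rho-\rho_T\rangle\le0,\qquad\langle y-\hat\rho,(1-\delta)\rho_T-\hat\rho\rangle\le0.$$
Adding them gives $\|\hat\rho-\rho_T\|^2\le\delta\langle y-\hat\rho,\rho_T\rangle\le\delta\|y\|^2$. Now apply Theorem 4 with accuracy $\varepsilon/2$, $r=O(nk^2/\varepsilon)$ and $K=O(rk^3)$. $\square$
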